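# Tight Lower Bounds for Policy Mirror Descent with an Exact Critic under the Average Reward Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Ke and Wu showed that Stochastic Policy Mirror Descent (SPMD) solves an average-reward Markov decision process in $\mathcal O(\varepsilon^{-2})$ iterations when the action-value functions are Lipschitz and the critic is convex. With a strongly convex regularizer the bound is $\mathcal O(\varepsilon^{-1})$. These are the rates of stochastic optimization, and in discounted problems they become linear once the critic is exact. We prove that under the average-reward criterion both rates are tight even with an exact critic. For every smooth mirror map and every sequence of $K$ step sizes, we construct an ergodic four-state problem on which all iterates have gap $\Omega(\min\{M/\sqrt K,\ M^2/(\mu K)\})$. Here $M$ is the Lipschitz constant and $\mu$ is the strong convexity modulus. The costs, and the bias span of every policy, are also bounded by $M$. The result extends to state-dependent step sizes and to adaptive rules that read their inputs with finite precision.

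## 1 Introduction

Policy mirror descent alternates between evaluating a policy and taking a proximal step at every state. In discounted problems, exact evaluation and growing step sizes give linear convergence. This holds for finite action sets [3, 4, 5] and for continuous actions with convex action-value functions [2]. Sublinear rates appear when the critic is noisy.

Wu, Ke and Wu [1] brought the continuous-action method to Average-reward Markov Decision Processes (AMDPs), as the inner solver of an inverse reinforcement learning algorithm. They proved the rate $K^{-1/2}$ in the convex case and $1/(\mu K)$ in the strongly convex case. Like the online-learning reduction of Even-Dar, Kakade and Mansour [9], their argument bounds a regret at each state. It needs only Lipschitz constants, and it does not use the fact that successive critics come from one fixed problem. One may therefore expect better rates when the critic is exact.

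Better rates are known under further quantitative assumptions. For finite action sets, there are $\mathcal O(1/K)$ and linear rates whose constants involve stationary probabilities or distribution mismatch [6, 7, 8]. The closest lower bound is due to Arda and Eryilmaz [8], who adapt a discounted chain of Johnson, Pike-Burke and Rebeschini [5]. They show that, with mismatch coefficient $\bar\chi$, the gap after $k$ exact steps can be $\frac12(1-1/\bar\chi)^k$ times the initial gap. That bound does not address the dependence on Lipschitz constants or strong convexity. Exponential lower bounds for policy iteration [11, 12] concern greedy steps. The classical bounds of convex optimization [10] do not apply either, because the actor receives a whole convex function and can nearly minimize it in one large step.

This paper shows that the rates in [1] are the true worst-case rates of the exact method.

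### 1.1 Main contributions

**Matching lower bounds without noise.** Under the assumptions of [1], exact SPMD with the best step-size schedule has worst-case gap $\Theta(\min\{M/\sqrt K,M^2/(\mu K)\})$. No logarithmic factor is lost. To our knowledge, neither lower bound was known for an exact critic.

**A bounded span does not help.** The hard instance has four states and three-dimensional actions, and every policy has bias span at most $M$. In the unregularized case, every policy also has a convex action-value function. Thus the span cannot play the role that the horizon plays in the discounted analysis.

**Stationarity and adaptive steps.** With steps of order $K^{-1/2}$, the gradient mapping at one state stays bounded away from zero throughout the run. All the lower bounds persist when the steps are chosen adaptively from arbitrarily accurate approximations of the history.

## 2 Background and problem setting

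### 2.1 Average reward Markov decision processes

The state space $\mathcal S$ is finite and the action space is $\mathcal A=[0,1]^3$, with the Euclidean norm and standard basis $e_1,e_2,e_3$. A policy is a map $\pi:\mathcal S\to\mathcal A$. The kernel $\mathsf P$, the cost $c$ and the regularizer $h$ are continuous in the action. We write $C_s(a)=c(s,a)+h^a(s)$ for the total cost.

**Assumption 2.1.** Every policy induces an irreducible aperiodic chain. For some $\Gamma<1$, the stationary distributions satisfy $\kappa^\pi(s)\ge1-\Gamma$ for all $\pi$ and $s$.

Let $\rho^\pi$ be the average cost, $\rho^*$ its minimum, and $\bar V^\pi$ the bias. The advantage function is
$$\psi^\pi(s,a)=C_s(a)-\rho^\pi+\sum_{s'}\mathsf P(s'|s,a)\bar V^\pi(s')-\bar V^\pi(s).$$
The equations $\psi^\pi(s,\pi(s))=0$ determine $\rho^\pi$, and determine $\bar V^\pi$ up to a constant [15]. The differential action-value function $\bar Q^\pi(s,a)$ of [1] equals $\psi^\pi(s,a)-h^a(s)$ plus a term independent of $a$. Averaging the definition of $\psi^\pi$ gives
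$$\rho^{\pi'}-\rho^\pi=\sum_s\kappa^{\pi'}(s)\,\psi^\pi(s,\pi'(s)).\tag{1}$$

### 2.2 Policy mirror descent with an exact critic

Fix a mirror map $\omega$ that is $1$-strongly convex on $\mathcal A$ and has an $L$-Lipschitz gradient. Its Bregman distance $D(x,y)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$ satisfies
$$\tfrac12\|x-y\|^2\le D(x,y)\le\tfrac L2\|x-y\|^2.$$
When all critic errors vanish, SPMD becomes
$$\pi_{k+1}(s)=\arg\min_{a\in\mathcal A}\Big\{\psi^{\pi_k}(s,a)+\frac{D(\pi_k(s),a)}{\eta_k(s)}\Big\}.\tag{2}$$
We call this *exact SPMD*. Unlike [1], we allow the step size to depend on the state.

**Assumption 2.2.** For every policy $\pi$ and state $s$, the functions $h^a(s)$, $\bar Q^\pi(s,a)$ and $\psi^\pi(s,a)$ are $M$-Lipschitz in $a$. The function $h^a(s)-\mu\omega(a)$ is convex, where $\mu\ge0$. The critics $\bar Q^{\pi_k}(s,\cdot)$, $k\le K$, are convex.

These conditions imply Assumptions 2.1, 3.2 and 3.3 of [1], with zero error constants. As in [1], convexity is required of the critics that the method uses.

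The following upper bound is essentially Corollary 3.5 of [1]. There the gap is multiplied by $1/(1-\Gamma)$. That factor must be dropped, since $\Gamma$ can always be increased, so we include a proof in Appendix A.1.

**Proposition 2.3.** Suppose Assumptions 2.1 and 2.2 hold. The steps $\eta_k=\sqrt{3L}/(M\sqrt K)$ give
$$\rho^{\pi_K}-\rho^*\le M\sqrt{3L/K}.$$
If $\mu>0$, the steps $\eta_k=2/(\mu(k+1))$ give
$$\rho^{\pi_K}-\rho^*\le\frac{4M^2}{\mu K}+\frac{3L\mu}{K^2}.$$

## 3 Lower bounds for exact SPMD

Define
$$\varepsilon_K=\min\Big\{\frac M{\sqrt K},\ \frac{M^2}{\mu K}\Big\},$$
where the second term is infinite if $\mu=0$.

**Theorem 3.1.** There is a constant $c_L>0$, depending only on $L$, with the following property. Let $K\ge1$, $M>0$ and $0\le\mu\le c_LM$. Let $\eta_k(s)>0$ be arbitrary, for $0\le k<K$ and $s\in\{0,1,2,3\}$. Then there is an AMDP on these four states, with regularizer $h^a(s)=\mu D(0,a)$, on which exact SPMD started at $\pi_0\equiv0$ satisfies Assumptions 2.1 and 2.2 and the following.

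a) For every $k\le K$,
$$\rho^{\pi_k}-\rho^*\ge c_L\,\varepsilon_K.$$
The same bound holds for every policy $\pi$ with $\pi(s)\in\operatorname{span}\{\pi_0(s),\dots,\pi_K(s)\}$ for all $s$.

b) For every $k<K$,
$$M\|\pi_{k+1}(0)-\pi_k(0)\|\ \ge\ -\psi^{\pi_k}(0,\pi_{k+1}(0))\ \ge\ c_L\min\{\eta_k(0)M^2,\ \varepsilon_K\}.$$

c) The costs satisfy $|C_s(a)|\le M$, and every policy satisfies $\max\bar V^\pi-\min\bar V^\pi\le M$. If $\mu=0$, then $\bar Q^\pi(s,\cdot)$ is convex for every policy and state.

Section 4 gives the construction, and Appendix A.6 completes the proof. Together with Proposition 2.3, the theorem determines the worst-case rate.

**Corollary 3.2.** Let $0\le\mu\le c_LM$. Under Assumptions 2.1 and 2.2, the worst-case gap of exact SPMD after $K$ iterations, minimized over all predefined step sizes, is $\Theta(\varepsilon_K)$. The implied constants depend only on $L$.

**Remark.** For small $\varepsilon$, the iteration complexity is therefore $\Theta(M^2/\varepsilon^2)$ when $\mu=0$ and $\Theta(M^2/(\mu\varepsilon))$ when $\mu>0$. By part a), averaging or extrapolating the iterates at the end does not improve it.

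**Remark.** A convex critic is also weakly convex, so part b) bears on Theorem 3.7 of [1]. That theorem uses steps of order $K^{-1/2}$ and finds, for each state, an iteration with advantage $\mathcal O(K^{-1/2})$. Take $\mu=0$ and $M=1$ above. With these steps, the advantage at state $0$ has magnitude $\Omega(K^{-1/2})$ at every iteration. Moreover, the gradient mapping $\|\pi_{k+1}(0)-\pi_k(0)\|/\eta_k$ remains $\Omega(1)$. Hence no bound independent of $\Gamma$ can show that it tends to zero.

We next consider adaptive steps. A *rule with precision $\varsigma$* is any deterministic map that selects positive steps $\eta_k(s)$ from reports of $(\pi_l,\rho^{\pi_l},\bar V^{\pi_l},\psi^{\pi_l})_{l\le k}$. The reports are accurate to $\varsigma$ in the supremum norm, with the normalization $\bar V(0)=0$. The update (2) still uses the exact critic.

**Corollary 3.3.** For every $\varsigma>0$ and every rule with precision $\varsigma$, there are an AMDP and valid reports for which all conclusions of Theorem 3.1 hold. The constant $c_L$ does not depend on $\varsigma$.

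The proof is in Appendix A.7.

## 4 The hard instance

The instance consists of a *hub*, state $0$, and three *waiting states*. A good policy leaves the waiting states quickly. The iterates instead spend almost all their time there. Each iteration makes a tiny improvement at the waiting states, which barely changes the average cost but can change their biases by a constant. We choose these changes so that the hub faces an adversarial sequence of losses, while leaving a waiting state faster never looks attractive.

### 4.1 The model

We work with $0\le\mu\le1/(20L)$ and rescale the costs at the end. Set
$$q=\frac1{100},\qquad\delta=\frac q{\sqrt{L^3K}},\qquad r=\min\Big\{1,\frac\delta{500\mu L}\Big\},\qquad\sigma=\delta r,$$
with $r=1$ if $\mu=0$. The regularizer $H(a)=\mu D(0,a)$ satisfies
$$0\le H\le\tfrac1{10}\ \text{ and }\ \|\nabla H\|\le\tfrac1{10}\ \text{ on }\mathcal A,\qquad H(a)\le\tfrac\sigma{1000}\ \text{ if }\|a\|\le r.\tag{3}$$
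For $a\in\mathcal A$, define
$$z(a)=(a_1,a_2,\delta a_3),\qquad Z=z_1+z_2+z_3,\qquad W=\sigma+Z+H.$$

Call functions $u_1,u_2,u_3:\mathcal A\to(0,\infty)$ *admissible* if each $u_i-2H$ is convex, $1$-Lipschitz, and at most $\sigma/1000$ in absolute value. Given such functions, put $(\theta_1,\theta_2,\theta_3)=(1,1,-\frac15)$. For $i=1,2,3$, define
$$\begin{aligned}C_0(a)&=10L\,(Z(a)-\sigma)_++2H(a),&\qquad p_i(a)&=z_i(a)+qW(a),\\C_i(a)&=\theta_i(a_2+a_3)+u_i(a),&f_i(a)&=a_2+a_3+u_i(a)/25.\end{aligned}$$
The hub moves to state $i$ with probability $p_i(a)/4$. State $i$ moves to the hub with probability $f_i(a)/4$. Otherwise the state is unchanged. This is a valid kernel, because $p:=p_1+p_2+p_3=Z+3qW$ and each $f_i$ are less than $3$.

Write $g_i^\pi=(\bar V^\pi(i)-\bar V^\pi(0))/4$. Then
$$\psi^\pi(0,a)=C_0(a)+\sum_{i=1}^3p_i(a)g_i^\pi-\rho^\pi,\tag{4}$$
$$\psi^\pi(i,a)=C_i(a)-f_i(a)g_i^\pi-\rho^\pi=(\theta_i-g_i^\pi)(a_2+a_3)+\Big(1-\frac{g_i^\pi}{25}\Big)u_i(a)-\rho^\pi.\tag{5}$$

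The next two lemmas hold for all admissible $u_i$, however small their values are.

**Lemma 4.1.** Assumption 2.1 holds. Let $M_0=4\cdot10^5L$. For every policy $\pi$, the functions $H$, $\bar Q^\pi(s,\cdot)$ and $\psi^\pi(s,\cdot)$ are $M_0$-Lipschitz. The absolute costs and the span of $\bar V^\pi$ are at most $M_0$. If $\mu=0$, every $\bar Q^\pi(s,\cdot)$ is convex.

**Lemma 4.2.** We have $\rho^*\le-\sigma/20$. Every policy for which $\pi(3)$ is a multiple of $e_1$ has $\rho^\pi\ge0$.

Their proofs are in Appendices A.2 and A.3.

### 4.2 The losses at the hub

We now specify the losses that the hub should see. Start at $x_0=0$. Given $x_k$, let $j_k\in\{1,2\}$ index the larger of its first two coordinates, with $j_k=1$ in a tie. Define
$$\xi_k=\frac{C_0(x_k)+p_{j_k}(x_k)}{p(x_k)},\qquad F_k=C_0+p_{j_k}-\xi_kp,\qquad x_{k+1}=\arg\min_{a\in\mathcal A}\Big\{F_k(a)+\frac{D(x_k,a)}{\eta_k(0)}\Big\}.\tag{6}$$
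Thus $F_k$ is the function (4) with $\rho^\pi=0$ and $g_i^\pi=\mathbf 1\{i=j_k\}-\xi_k$. The shift $\xi_k$ ensures $F_k(x_k)=0$.

Consider the thin triangle with vertices $\sigma e_1$, $\sigma e_2$ and $re_3$. The distant vertex $re_3$ nearly minimizes every $F_k$. However, one of the two nearby vertices does equally well on each individual loss. The iterates are pushed from side to side and make little progress toward $re_3$, whatever the step sizes are.

**Lemma 4.3.** For all $k\le K$,
$$Z(x_k)\le\sigma,\qquad\|x_k\|\le qr,\qquad\tfrac14\le\xi_k\le1.$$
For all $k<K$,
$$F_k(x_{k+1})\le-\tfrac1{10}\min\{\sigma,\ \eta_k(0)/(10L)\}.$$

The proof is in Appendix A.4.

### 4.3 Realizing the losses by an exact critic

Since $\xi_k\ge\frac14$, the desired biases satisfy $g_i<\theta_i$. By (5), the coordinates $a_2,a_3$ then have no incentive to increase at a waiting state. We use the remaining coordinate $a_1$ as a clock and encode the desired biases in the values of $u_i$.

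**Lemma 4.4.** Fix the steps $\eta_k(s)$. For all sufficiently small $\beta>0$, there are admissible functions $u_i$, depending on $\beta$, such that exact SPMD from $\pi_0\equiv0$ has the following properties for $k\le K$.

a) Each of $\pi_k(1),\pi_k(2),\pi_k(3)$ is a multiple of $e_1$.

b) The function $\psi^{\pi_k}(s,\cdot)-H$ is convex for every $s$.

c) As $\beta\to0$, we have $u_i\to2H$ uniformly, and
$$\pi_k\to(x_k,0,0,0),\qquad\rho^{\pi_k}\to0,\qquad g_i^{\pi_k}\to\mathbf 1\{i=j_k\}-\xi_k.$$

The proof is in Appendix A.5. It fits a maximum of affine functions to a prescribed trajectory, a standard device from resisting-oracle arguments and convex interpolation [10, 14]. The additional task here is to satisfy the Bellman equations of one fixed AMDP along that trajectory.

## 5 Discussion

Neither removing critic noise nor tuning the step sizes improves the two SPMD rates of [1] under their assumptions. In discounted problems, the improvements made at a state sum to at most the range of its value [2]. Theorem 3.1 shows that the bias span gives no corresponding bound.

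Our instances depend on $K$ and on the steps, and their smallest stationary probability is doubly exponentially small in $K$. Some dependence on $K$ is necessary. Indeed, (1) and (7) below give
$$\rho^{\pi_{k+1}}-\rho^*\le\Gamma(\rho^{\pi_k}-\rho^*)+\frac{3L}{2\eta_k},$$
so growing steps converge linearly when $\Gamma$ is fixed, as in [6, 8]. We have not tried to optimize this dependence.

The lower bounds concern the update (2), and we make no claim about all algorithms or about the outer reward iteration of [1]. They require a mirror map with Lipschitz gradient, which excludes entropy on the full simplex. For $\mu>0$ the critics are convex along the run, as [1] assumes. We do not know whether requiring convexity for every policy would improve the rate $1/(\mu K)$.

## Appendix A

We use the standard three-point inequality [13, 2]. If $F-\mu\omega$ is convex and $x^+$ minimizes $F+D(x,\cdot)/\eta$ over $\mathcal A$, then for all $a\in\mathcal A$,
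$$F(x^+)+\tfrac1\eta D(x,x^+)+\big(\mu+\tfrac1\eta\big)D(x^+,a)\le F(a)+\tfrac1\eta D(x,a).\tag{7}$$

### A.1 Proof of Proposition 2.3

Let $\pi^*$ be optimal. Put $\Delta_k=\rho^{\pi_k}-\rho^*$ and $D_k=\sum_s\kappa^{\pi^*}(s)D(\pi_k(s),\pi^*(s))$, so that $D_k\le3L/2$. The update gives $\psi^{\pi_k}(s,\pi_{k+1}(s))\le0$. Hence $\Delta_k$ is nonincreasing by (1).

Apply (7) with $F=\psi^{\pi_k}(s,\cdot)$ and $a=\pi^*(s)$. Its first two terms sum to at least $\min_t\{-Mt+t^2/(2\eta_k)\}=-\eta_kM^2/2$. Averaging under $\kappa^{\pi^*}$ and using (1) gives
$$\Delta_k+\big(\mu+\tfrac1{\eta_k}\big)D_{k+1}\le\tfrac1{\eta_k}D_k+\tfrac12\eta_kM^2.$$
With the constant step, summing over $k<K$ proves the first bound. With $\eta_k=2/(\mu(k+1))$, multiply by $k+2$ before summing. The distances telescope and leave
$$\tfrac12K(K+3)\Delta_K\le\mu D_0+2KM^2/\mu,$$
which proves the second bound. ∎

### A.2 Proof of Lemma 4.1

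The probabilities $p_i/4$ and $f_i/4$ are positive, and every state has a self-loop. Each chain is therefore irreducible and aperiodic. Its stationary distribution is continuous on the compact policy set, so Assumption 2.1 holds.

Fix $\pi$, drop it from the notation, and evaluate every function at the action that $\pi$ takes in the corresponding state. Define
$$w_i=p_i/p,\qquad m_0=C_0/p,\qquad m_i=C_i/f_i.$$
Since $Z\le W$, we have $w_i\ge q/(1+3q)=1/103$. Since $C_0\le10LW$ and $p\ge3qW$, we have $0\le m_0\le334L$. For $i\ge1$, the number $m_i$ is a convex combination of $\theta_i$ and $25$, so $-\frac15\le m_i\le25$.

By (4) and (5), the Bellman equations read
$$g_i=m_i-\rho/f_i,\qquad m_0+\sum_iw_ig_i=\rho/p.$$
Eliminating $g_i$ gives
$$\rho\Big(\frac1p+\sum_i\frac{w_i}{f_i}\Big)=m_0+\sum_iw_im_i.\tag{8}$$

If $\rho\ge0$, then $g_i\le25$. Also, (8) gives $\rho/f_i\le103\cdot359L$, so $g_i\ge-G$ for $G=4\cdot10^4L$.

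If $\rho<0$, then every $g_i\ge-\frac15$, while $\sum_iw_ig_i<0$. Hence $w_ig_i\le\frac15$, and $g_i\le103/5<25$.

In both cases,
$$-G\le g_i^\pi\le25.\tag{9}$$

The bias span is thus at most $8G$. The functions $p_i$ and $f_i$ are $2$-Lipschitz. Each $C_s$ is $16L$-Lipschitz and bounded in absolute value by $21L$. By (4) and (5), $\psi^\pi(s,\cdot)$ is $(16L+6G)$-Lipschitz. Together with (3), this proves the stated bounds with $M_0=10G$.

If $\mu=0$, the $p_i$ are affine, so (4) is convex. The function (5) is convex because $u_i$ is convex and its coefficient is nonnegative by (9). ∎

### A.3 Proof of Lemma 4.2

Consider the policy that plays $re_3$ at the hub and $\sigma e_2$ at each waiting state. Both actions have norm at most $r$, so the last bound in (3) applies.

At the hub, $z=(0,0,\sigma)$ and $2\sigma\le W\le2.001\sigma$. Hence
$$p\ge\sigma,\qquad m_0\le0.002,\qquad w_1=w_2\le0.02,\qquad w_3\ge0.96.$$
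At state $i$, we have $f_i\ge\sigma$ and $u_i\le0.003\sigma$. Therefore
$$m_i=\theta_i+(1-\theta_i/25)\,u_i/f_i\le\theta_i+0.004.$$
The right side of (8) is at most $0.002+0.04-0.192+0.004<-0.1$. The factor multiplying $\rho$ is positive and at most $2/\sigma$. So this policy has $\rho\le-\sigma/20$.

For the second claim, $C_0,C_1,C_2$ are nonnegative everywhere, and $C_3=u_3>0$ on multiples of $e_1$. ∎

### A.4 Proof of Lemma 4.3

We prove by induction that
$$Z(x_k)\le\sigma,\qquad D(x_k,0)\le kL^3\sigma^2/2.\tag{10}$$
Both hold for $k=0$. Assume them for some $k\le K$, and write $x=x_k$, $j=j_k$, $j'=3-j$ and $\xi=\xi_k$.

*Step 1: the shift.* By (10), $\|x\|^2\le KL^3\sigma^2=q^2r^2$. Hence $z_3(x)\le q\sigma$ and $C_0(x)=2H(x)\le\sigma/500$. At $x$ we have $p_{j'}\le p_j$ and $p_3\le2qW\le2p_j$. Thus $p\le4p_j$, and $\xi\ge\frac14$. Also $C_0\le qW\le p-p_j$ at $x$, so $\xi\le1$.

From now on let $k<K$, and write $\eta=\eta_k(0)$ and $x^+=x_{k+1}$.

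*Step 2: a minimizer near the origin.* Put $\nu=q(3\xi-1)\in[-\frac1{400},\frac1{50}]$ and $\alpha=\xi+\nu\in(0,1.02]$. Expanding (6) gives
$$F_k(a)=10L\,(Z(a)-\sigma)_++a_j-\alpha Z(a)+(2-\nu)H(a)-\nu\sigma.\tag{11}$$
This function is convex. Its first three terms sum to at least $-\alpha\sigma$, with equality at $\sigma e_{j'}$. If $\mu=0$, that point minimizes $F_k$. If $\mu>0$, the minimizer $x^\circ$ satisfies $H(x^\circ)\le H(\sigma e_{j'})$. In either case, $F_k$ has a minimizer $x^\circ$ with $\|x^\circ\|^2\le L\sigma^2$.

*Step 3: the distance bound.* Inequality (7) at $a=x^\circ$ gives $D(x,x^+)+D(x^+,x^\circ)\le D(x,x^\circ)$. By the definition of $D$,
$$\begin{aligned}D(x^+,0)-D(x,0)&=D(x^+,x^\circ)-D(x,x^\circ)+\langle\nabla\omega(x^+)-\nabla\omega(x),x^\circ\rangle\\&\le-\tfrac12\|x^+-x\|^2+L\|x^+-x\|\,\|x^\circ\|\\&\le\tfrac12L^2\|x^\circ\|^2\le\tfrac12L^3\sigma^2.\end{aligned}$$
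This proves the second part of (10) for $k+1$. In particular, $z_3(x^+)\le q\sigma$.

*Step 4: the bound on $Z$.* Let $\Phi(a)=a_j-\alpha Z(a)+(2-\nu)H(a)$. By (3), $\|\nabla\Phi\|\le3$. The penalty in (11) vanishes at $x$. Comparing the proximal objective at $x^+$ and $x$ therefore gives
$$\|x^+-x\|^2/(2\eta)\le\Phi(x)-\Phi(x^+)\le3\|x^+-x\|.$$
Thus $\|x^+-x\|\le6\eta$.

Suppose $Z(x^+)>\sigma$. Since $z_3(x^+)\le q\sigma$, we have $x_l^+>0$ for some $l\in\{1,2\}$. The derivative of the proximal objective in that coordinate is
$$10L+\partial_l\Phi(x^+)+\frac{\partial_l\omega(x^+)-\partial_l\omega(x)}\eta\ge10L-3-6L>0.$$
Decreasing $x_l^+$ would lower the objective, a contradiction. This completes the induction.

*Step 5: the improvement.* Let $y$ have the same third coordinate as $x$, with $y_j=0$ and $y_{j'}=\sigma-z_3(x)$. Then $y\in\mathcal A$, $Z(y)=\sigma$, $\|y\|\le r$ and $\|y-x\|^2\le2\sigma^2$. Consequently,
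$$F_k(y)=2H(y)+qW(y)-\xi p(y)\le0.023\sigma-\sigma/4\le-\sigma/5.$$
Recall that $F_k(x)=0$. Comparing $x^+$ with $x+t(y-x)$, for $t\in[0,1]$, gives
$$F_k(x^+)\le-t\sigma/5+Lt^2\sigma^2/\eta.$$
Take $t=\min\{1,\eta/(10L\sigma)\}$. The right side is then at most $-t\sigma/10$, as claimed. ∎

### A.5 Proof of Lemma 4.4

All asymptotic notation refers to $\beta\to0$, with $K$, $\omega$, $\mu$ and the steps fixed. The notation $X\asymp Y$ means that $X/Y$ stays between positive constants. Put
$$\beta_k=\beta^{3^k},\qquad b_k=\beta_k^2,\qquad\rho_k=\beta_k^3,$$
including the index $k=-1$. Then $b_{k+1}=o(b_k)$, $\rho_{k+1}=o(\rho_k)$, and
$$b_k^2=o(\rho_k),\qquad\rho_k=o(b_{k-1}b_k).\tag{12}$$

*Step 1: the target trajectory.* Keep the indices $j_k$ from (6). Starting at $\tilde x_0=0$, define
$$\tilde\xi_k=\frac{C_0(\tilde x_k)+p_{j_k}(\tilde x_k)-\rho_k}{p(\tilde x_k)},\qquad\tilde F_k=C_0+p_{j_k}-\tilde\xi_kp-\rho_k.$$
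Let $\tilde x_{k+1}$ minimize $\tilde F_k+D(\tilde x_k,\cdot)/\eta_k(0)$ over $\mathcal A$. This recursion does not involve the $u_i$.

The objective is jointly continuous in the action, the center and the shift. By (11), it is strictly convex for shifts near $[\frac14,1]$. Since $\mathcal A$ is compact, its minimizer depends continuously on the center and the shift. Also $p\ge3q\sigma>0$. Induction therefore gives $\tilde x_k\to x_k$ and $\tilde\xi_k\to\xi_k$.

Set
$$g_{i,k}=\mathbf 1\{i=j_k\}-\tilde\xi_k,\qquad\lambda_{i,k}=1-g_{i,k}/25.$$
By Lemma 4.3, for small $\beta$ we have $\tilde\xi_k\in[0.24,1.01]$. Hence
$$\theta_i-g_{i,k}\ge0.04,\qquad\tfrac12\le\lambda_{i,k}\le2,\qquad\tilde F_k-H\text{ is convex}.\tag{13}$$
The target action at each waiting state is $y_k=(b_0-b_k)e_1$. Note that $y_0=0$.

*Step 2: interpolation.* Let $\tilde H(a)=\mu D(b_0e_1,a)$. Define the values
$$v_{i,k}=\rho_k/\lambda_{i,k}-2\tilde H(y_k),\qquad0\le k\le K.$$
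Define the slopes by $d_{i,0}=b_{-1}$ and
$$d_{i,k+1}=\frac{\partial_1\omega(y_{k+1})-\partial_1\omega(y_k)}{\eta_k(i)\lambda_{i,k}}+2\partial_1\tilde H(y_{k+1}),\qquad0\le k<K.\tag{14}$$
We have $\tilde H(y_k)=\mathcal O(b_k^2)$ and $\nabla\tilde H(y_k)=\mathcal O(b_k)$. The numerator in (14) lies between $b_k-b_{k+1}$ and $L(b_k-b_{k+1})$. Therefore
$$v_{i,k}\asymp\rho_k,\qquad d_{i,k}\asymp b_{k-1}.$$

For $b\in\mathbb R$, define
$$\ell_i(b)=\max\Big\{\tfrac12v_{i,K},\ \max_{0\le n\le K}\big[v_{i,n}+d_{i,n}(b-b_n)\big]\Big\}.$$
For small $\beta$, the piece $n=k$ is the unique largest piece at $b=b_k$:

- If $n<k$, the piece equals $v_{i,n}-d_{i,n}(b_n-b_k)$. This is negative, because $\rho_n=o(b_{n-1}b_n)$.
- If $n>k$, the piece is $\mathcal O(\rho_{k+1}+b_k^2)$, which is $o(v_{i,k})$ by (12).
- The constant $v_{i,K}/2$ is smaller than $v_{i,k}$.

Thus $\ell_i(b_k)=v_{i,k}$ and $\ell_i'(b_k)=d_{i,k}$. Now set
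$$u_i(a)=\ell_i(b_0-a_1)+2\tilde H(a).$$
This function is positive. On $\mathcal A$, its first term is convex, and the supremum and Lipschitz constant of that term tend to zero. The difference $\tilde H-H$ is affine, with coefficients tending to zero. So the $u_i$ are admissible for small $\beta$, and $u_i\to2H$ uniformly. By construction,
$$\lambda_{i,k}\,u_i(y_k)=\rho_k.\tag{15}$$

*Step 3: the critic step.* We show by induction that $\pi_k=(\tilde x_k,y_k,y_k,y_k)$. This holds for $k=0$. Assume it for $k$, and substitute $(\rho_k,g_{i,k})$ for $(\rho^\pi,g_i^\pi)$ in (4) and (5). At the hub we obtain $\tilde F_k$, which vanishes at $\tilde x_k$. At state $i$ we obtain
$$(\theta_i-g_{i,k})(a_2+a_3)+\lambda_{i,k}u_i(a)-\rho_k,\tag{16}$$
which vanishes at $y_k$ by (15).

These numbers therefore solve the Bellman equations of $\pi_k$. By uniqueness, $\rho^{\pi_k}=\rho_k$ and $g_i^{\pi_k}=g_{i,k}$. So $\tilde F_k$ and (16) are the exact advantage functions. They remain convex after subtracting $H$, by (13) and the convexity of $u_i-2H$.

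*Step 4: the actor step.* Let $k<K$. At the hub, (2) returns $\tilde x_{k+1}$ by definition. At state $i$, the objective in (2) is strictly convex and is differentiable at $y_{k+1}$. Its first partial derivative there is
$$\lambda_{i,k}\big(-d_{i,k+1}+2\partial_1\tilde H(y_{k+1})\big)+\frac{\partial_1\omega(y_{k+1})-\partial_1\omega(y_k)}{\eta_k(i)},$$
which is zero by (14). Its other two partial derivatives equal $\theta_i-g_{i,k}+\mathcal O(b_k)$, which is positive for small $\beta$ by (13). The corresponding coordinates of $y_{k+1}$ are zero. Hence $y_{k+1}$ satisfies the optimality conditions on the cube, and $\pi_{k+1}(i)=y_{k+1}$.

We have imposed only finitely many smallness conditions on $\beta$. This completes the induction, and a), b) and c) follow. ∎

### A.6 Proof of Theorem 3.1

First suppose $M=M_0$ and $\mu\le1/(20L)$. Take the instance of Lemma 4.4. Lemma 4.1 and Lemma 4.4 b) give Assumptions 2.1 and 2.2, as well as part c).

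By Lemma 4.4 a), every policy considered in part a) plays a multiple of $e_1$ at state $3$. By Lemma 4.2, its gap is at least
$$\frac\sigma{20}=\frac1{20}\min\Big\{\frac1{100L^{3/2}\sqrt K},\ \frac1{5\cdot10^6L^4\mu K}\Big\}.$$
This proves part a).

By Lemma 4.4 c), $\psi^{\pi_k}(0,\pi_{k+1}(0))\to F_k(x_{k+1})$. For small $\beta$, Lemma 4.3 then gives
$$-\psi^{\pi_k}(0,\pi_{k+1}(0))\ge\tfrac1{20}\min\{\sigma,\ \eta_k(0)/(10L)\}$$
for all $k<K$. The other inequality in part b) follows from Lipschitz continuity and $\psi^{\pi_k}(0,\pi_k(0))=0$.

For general $M$, put $t=M/M_0$ and require $c_L\le1/(20LM_0)$. Apply the construction with modulus $\mu/t$ and steps $t\eta_k(s)$. Then multiply the costs and the regularizer by $t$. Exact SPMD with steps $\eta_k(s)$ has the same iterates on the rescaled problem. All gaps, advantages, biases and Lipschitz constants are multiplied by $t$. Since $M_0$ depends only on $L$, the stated bounds hold for a suitable $c_L$. ∎

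### A.7 Proof of Corollary 3.3

By the same scaling, it suffices to treat $M=M_0$. Run the recursion (6) together with the rule. At iteration $k$, report:

- the policy $(x_k,0,0,0)$ and the average cost $0$;
- the bias $(0,4g_1,4g_2,4g_3)$, where $g_i=\mathbf 1\{i=j_k\}-\xi_k$;
- the functions (4) and (5) with these values and with $u_i$ replaced by $2H$.

These reports depend only on earlier step sizes. They therefore determine a sequence of positive steps $\eta_k(s)$ without reference to $\beta$.

Apply Lemma 4.4 to this sequence. By its part c), the true history converges uniformly to the reported history as $\beta\to0$. For small $\beta$, all reports are accurate to $\varsigma$. On those reports the rule selects exactly the steps used to build the instance, so the proof of Theorem 3.1 applies. ∎
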